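# Worst case analysis of set covering heuristics with limited look-ahead

Claude

*Autonomous unpublished manuscript*

A row-first heuristic takes the rows of a set covering problem in a prescribed order and covers each one irrevocably. We consider all randomized heuristics of this kind that see the matrix only within distance $r$ of the rows taken so far. Memory and computing time are unrestricted, and the order is the worst one fixed in advance. For problems with $m$ rows, $m$ large, the look-ahead necessary and sufficient for an expected ratio of $1+\varepsilon$ is $\Theta(2^{\log^* m}/\varepsilon)$. For smaller $r$, the best ratio is a logarithm of $m$ iterated $\log_2 r\pm O(1)$ times, up to constant factors. If column sums are at most a large constant $d$, no heuristic with $r=o(2^{\log^* m})$ improves the greedy bound $H(d)$ by more than $O(\log\log d)$.

*Key words:* Set Covering, Heuristic Algorithms, Worst Case Analysis, Online Algorithms, Locality.

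## 1. Introduction

Chvátal [7] proved that the greedy heuristic for set covering has worst case bound $H(d)=\sum_{j=1}^d 1/j$, where $d$ is the largest column sum. Ho [11] studied a class, his Algorithm II, in which a row is chosen first and then covered by the column with the best score. With the greedy score the bound deteriorates to $dH(d)$, and under his two row rules no score based on cost and coverage improves on $H(d)$. Such a score depends only on the immediate surroundings of the chosen row. In this paper we determine how much farther a heuristic must look for the order of the rows to stop mattering.

The problem is

$$\operatorname{Min}\{cx \mid Ax\ge e,\ x \text{ binary}\},\tag{1}$$

where $A$ is a 0–1 matrix with at most $m$ rows and no zero row, $e$ is a vector of ones, and $c>0$. Let $M_j$ be the set of rows covered by column $j$, and $N_i$ the set of columns covering row $i$. Two rows are *adjacent* if some column covers both. Distances between rows refer to this adjacency.

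A *heuristic of depth $r$* works as follows. The rows are presented in an order $i_1,i_2,\dots$. At step $t$, the set $N_i$ and the costs of its columns are disclosed for every row $i$ within distance $r$ of $i_t$. The heuristic may then select disclosed columns, and it must have covered $i_t$ before the next step. Selections are final. The heuristic knows $m$, remembers everything it has seen, and may use randomization and any amount of computation. The problem and the order do not depend on its random choices.

Let $Q(r,m)$ be the infimum, over heuristics of depth $r$, of the worst case value of $\mathbb E Z_{\rm heu}/Z_{\rm opt}$ over all problems and orders.

Depth $0$ is online set covering. With $n$ columns, the ratio $O(\log m\log n)$ is then attainable [3] and nearly best possible [14]. The column choice in Ho's Algorithm II has depth $1$. General depth is the online-LOCAL model of Akbari et al. [1, 2], applied to (1). The smallest depth previously known to us to give ratio $1+\varepsilon$ is logarithmic in the size of the problem. It comes from the ball growing method of Ghaffari, Kuhn and Maus [10]; see [13] for the linear relaxation. For distributed algorithms, which have no common memory, logarithmic depth is necessary [6].

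Logarithms are to base 2 unless written $\ln$. For $m\ge2$ define

$$L_0(m)=m,\qquad L_{k+1}(m)=\max\{2,\log L_k(m)\},$$

and let $\log^* m$ be the least $k$ with $L_k(m)=2$. Theorems 1 and 2 give, for $r\ge 32$ and $k=\lfloor\log r\rfloor$,

$$\tfrac1{16}\sqrt{L_{k+4}(m)}\ \le\ Q(r,m)\ \le\ 1000\,L_{k-5}(m).\tag{2}$$

Thus, up to a bounded shift, each doubling of the depth applies one more logarithm. They also show that, for $0<\varepsilon\le1$ and $m$ large in terms of $\varepsilon$, the least depth with $Q(r,m)\le1+\varepsilon$ is

$$\Theta\big(2^{\log^* m}/\varepsilon\big),\tag{3}$$

with absolute implied constants. The upper bounds do not depend on the costs, the column sums or the number of columns. They require exact solutions of subproblems. With the greedy heuristic in place of an exact method, the same depth gives $(1+\varepsilon)H(d)$ in polynomial time.

Theorem 3 shows that for large fixed $d$, Ho's lower bound $H(d)$ holds up to $O(\log\log d)$ for every heuristic, until the depth reaches order $2^{\log^* m}$. Theorem 4 extends the upper bound to three graph problems.

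Several tools are borrowed. The sequences of Section 2 interlace as in Kalton's graphs [12], and their compression is in the spirit of Cole and Vishkin [8]. The exchange argument is the usual one from ball growing [10]. The graphs of Section 3 are built from iterated mod 2 homology covers, as in [4]. The covering gadgets are those of Lund and Yannakakis [15] and Feige [9], with parameters similar to Trevisan's [16]. The correlation estimate in Theorem 3 resembles that of [5].

## 2. Algorithm III

The heuristic stores, for every step, a cover of all rows disclosed up to that step. Each row is served from one of the stored covers. A loss occurs only where nearby rows use different covers. We therefore need a rule by which nearby rows, presented at very different times, usually agree on a step.

A *chain of length $r$* is a sequence of positive integers $a=(a_0\le a_1\le\dots\le a_r)$. A nonempty family $F$ of such chains is *close* if

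$$a_p\le b_{p+3}\qquad\text{for all } a,b\in F,\quad 0\le p\le r-3.$$

A *selector* is an integer valued function $\varphi$ on chains of a given length with $a_0\le\varphi(a)\le a_r$. We seek a random selector that takes few values on each close family.

**Lemma 1.** *For chains of length $\ell$, let $\varphi(a)=a_\theta$, with $\theta$ uniform in $\{0,\dots,\ell\}$. If $F$ is close and has entries at most $T$, then*

$$\mathbb E|\varphi(F)|\le 1+\frac{3(T-1)}{\ell+1}.$$

**Proof.** The number $|\varphi(F)|-1$ is at most the number of $t\in\{1,\dots,T-1\}$ with $b_\theta\le t<a_\theta$ for some $a,b\in F$. Fix $t$, and let $p$ be the least index, if any, with $a_p>t$ for some $a\in F$. For $\theta\ge p+3$, every $b\in F$ has $b_\theta>t$. So $t$ is counted for at most three values of $\theta$. ∎

The next lemma replaces the range of the entries by its logarithm, at the price of roughly doubling the length.

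**Lemma 2.** *Let $\psi$ be a random selector for chains of length $q$, and let $w\ge1$ be an integer. There is a random selector $\varphi$ for chains of length $2(q+w+2)$ with the following property. For every close family $F$ with entries at most $T$ there is a close family $F'$, determined by $F$ and with entries at most $1+\log T$, such that*

$$|\varphi(F)|\le2|\psi(F')|\qquad\text{and}\qquad \mathbb E|\varphi(F)|\le(1+3/w)\,\mathbb E|\psi(F')|.$$

**Proof.** Put $R=q+w+2$. For $0\le p\le R$, let $I_p(a)$ be the integer interval $[a_{R-p},a_{R+p}]$. For $a,b\in F$, closeness gives

$$I_p(a)\subseteq I_{p+3}(b),\qquad 0\le p\le R-3.\tag{4}$$

Say that an odd multiple of $2^{\eta-1}$ has *height* $\eta$. Let $h_p(a)$ be the greatest height in $I_p(a)$, and put

$$h(a)=(h_3(a),\dots,h_{q+3}(a)).$$

This is a chain of length $q$. By (4), the family $F'=h(F)$ is close, and its entries are at most $1+\log T$.

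Choose $\theta$ uniformly from the $w$ values $q+3,\dots,R$, independently of $\psi$. Given $a$, let $\eta=\psi(h(a))$. Since $\eta\ge h_3(a)$, the interval $I_3(a)$ lies strictly between two consecutive multiples $u$ and $u+2^\eta$ of $2^\eta$. Let $o=u+2^{\eta-1}$, and define

$$\varphi(a)=\begin{cases}o,& o\in I_\theta(a),\\ u,& I_\theta(a)\text{ lies to the left of } o,\\ u+2^\eta,& I_\theta(a)\text{ lies to the right of } o.\end{cases}$$

Since $\eta\le h_{q+3}(a)$, the interval $I_\theta(a)$ contains a multiple of $2^{\eta-1}$. It also contains $a_R$, which lies strictly between $u$ and $u+2^\eta$. Hence it contains $\varphi(a)$ in all three cases, and $\varphi$ is a selector.

Now fix $\psi$, and let $F_\eta$ consist of the $a\in F$ with $\psi(h(a))=\eta$. For $a,b\in F_\eta$, (4) gives $a_R\in I_3(b)$. So $a$ and $b$ have the same $u$ and $o$, and $I_\theta(a)$ meets $I_\theta(b)$. If neither interval contains $o$, they lie on the same side of it. Therefore $|\varphi(F_\eta)|\le2$.

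Equality requires $o\in I_\theta(a)\setminus I_\theta(b)$ for some $a,b\in F_\eta$. By (4), this happens for at most three values of $\theta$. Summing over $\eta\in\psi(F')$ proves both inequalities. ∎

Fix integers $k\ge0$ and $\ell\ge1$. Start with Lemma 1 and apply Lemma 2 $k$ times, using $w=\ell j^2$ in the $j$th application. The resulting selector $\varphi$ acts on chains of length

$$r=2^k\Big(\ell+\sum_{j=1}^k\frac{\ell j^2+2}{2^{j-1}}\Big)\le 2^k(13\ell+4)\le17\cdot2^k\ell .$$

For $y\ge2$ we have $1+\log(y+2)\le\log y+2$. So entries at most $m$ become entries at most $L_k(m)+2$ after $k$ compressions. Also $\prod_j(1+3/(\ell j^2))\le e^{5/\ell}$. Every close family $F$ with entries at most $m$ therefore satisfies

$$\mathbb E|\varphi(F)|\le e^{5/\ell}\Big(1+\frac{5L_k(m)}{\ell}\Big),\qquad |\varphi(F)|\le2^k\big(L_k(m)+2\big).\tag{5}$$

To each row $i$ we attach the chain $a(i)$ given by

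$$a_p(i)=\min\{t\mid \operatorname{dist}(i,i_t)\le r-p\},\qquad p=0,\dots,r.$$

Row $i$ is disclosed at step $a_0(i)$ and presented at step $a_r(i)$, at which time its whole chain is known. By the triangle inequality, rows at pairwise distance at most 3 have a close family of chains.

Continuing Ho's numbering, we call the following heuristic Algorithm III.

*Step 0.* Draw the selector $\varphi$. Set $t=1$.

*Step 1.* Receive $i_t$ and the rows within distance $r$ of it. Let $W_t$ be the set of all rows disclosed so far. Compute and store a cover $X_t$ of $W_t$.

*Step 2.* Let $\tau=\varphi(a(i_t))$. If $i_t$ is uncovered, select a column of $X_\tau$ that covers it. If rows remain, increase $t$ by one and go to Step 1.

Step 2 is well defined because $a_0(i_t)\le\tau\le t$.

**Theorem 1.** *Let $\beta=1$ if the covers $X_t$ are optimal, and $\beta=H(d)$ if they are found by the greedy heuristic. Algorithm III has depth at most $17\cdot2^k\ell$. For every problem and every order fixed in advance,*

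$$\frac{\mathbb E Z_{\rm heu}}{Z_{\rm opt}}\le\beta\,e^{5/\ell}\Big(1+\frac{5L_k(m)}{\ell}\Big).$$

*Moreover, $Z_{\rm heu}/Z_{\rm opt}\le\beta\,2^k(L_k(m)+2)$ for every outcome of the random choices.*

**Proof.** Fix $\varphi$ and an optimal cover $X^*$ of the whole problem. Let $P_\tau$ be the set of rows $i$ with $\varphi(a(i))=\tau$, and $P_\tau^+$ the set of rows within distance 1 of $P_\tau$. Let $Y_\tau$ consist of the columns of $X_\tau$ that meet $P_\tau$, and $X^*_\tau$ of the columns of $X^*$ that meet $P_\tau^+$. Every row covered by $Y_\tau$ lies in $P_\tau^+$ and is therefore covered by $X_\tau^*$. We claim that

$$c(Y_\tau)\le\beta\,c(X_\tau^*).\tag{6}$$

*Case 1. $X_\tau$ is optimal.* The set $(X_\tau\setminus Y_\tau)\cup X^*_\tau$ also covers $W_\tau$, which gives (6).

*Case 2. $X_\tau$ is greedy.* Divide the cost of each greedy column equally among the rows that it newly covers, and let $y_i$ be the share of row $i$. Chvátal [7] proved that $\sum_{i\in M_j\cap W_\tau}y_i\le H(d)c_j$ for every column $j$. Hence

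$$c(Y_\tau)\le\sum_{i\in P_\tau^+\cap W_\tau}y_i\le H(d)\,c(X_\tau^*).$$

Let $F_j$ be the family of chains of the rows within distance 1 of $M_j$. These rows have pairwise distance at most 3, so $F_j$ is close, and it does not depend on $\varphi$. A column $j\in X^*$ belongs to $X_\tau^*$ exactly when $\tau\in\varphi(F_j)$. Every selected column belongs to some $Y_\tau$, so (6) gives

$$Z_{\rm heu}\le\sum_\tau c(Y_\tau)\le\beta\sum_{j\in X^*}c_j\,|\varphi(F_j)|.$$

Now apply (5). ∎

With $\varphi$ fixed, Algorithm III is deterministic. The last bound of the theorem then holds even for row rules that react to the columns selected.

## 3. Lower bounds for all heuristics of depth $r$

For $r\ge1$, an *$r$-scheme* is a finite simple graph $G=(V,E)$ without isolated vertices, with a nonempty integer interval $I_v\subseteq\{1,\dots,T\}$ for each vertex, such that

(i) vertices at distance at most $r$ have intersecting intervals;

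(ii) for every $t$, the vertices with $t\in I_v$ induce a forest.

Its *size* is $\sigma=\max\{|V|,|E|,T\}$. We first construct schemes with many more edges than vertices, and then turn them into set covering problems.

Given an $r$-scheme, number its edges $e_1,\dots,e_h$ in nondecreasing order of

$$\kappa(uv)=\max\{\min I_u,\min I_v\}.$$

Let $\delta(v)$ be the number of edges with $\kappa\le\max I_v$. We use two facts.

(a) If both ends of $e_p$ are within distance $r$ of $v$, then $p\le\delta(v)$. This follows from (i).

(b) Among $e_1,\dots,e_p$, the edges whose ends both have $\delta\ge p$ form a forest. Indeed, the interval of each such end contains $\kappa(e_p)$, so (ii) applies.

Define a graph $\widehat G$ on $V\times\{0,1\}^h$. For each edge $e_p=uv$, join $(u,z)$ to $(v,z')$ whenever $z$ and $z'$ differ exactly in coordinate $p$. We call $p$ the *index* of this edge. The projection onto $G$ maps the edges at $(v,z)$ bijectively to the edges at $v$.

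A *$t$-block* is a maximal set of strings that agree in all coordinates above $t$. Identify a string $z$ with the integer $1+\sum_p z_p2^{p-1}$, so that blocks are intervals. The interval assigned to $(v,z)$ is the $\delta(v)$-block containing $z$.

**Lemma 3.** *If $G$ is an $r$-scheme, then $\widehat G$ is a $2r$-scheme.*

**Proof.** A path of length at most $2r$ from $(u,z)$ to $(v,z')$ projects to a walk in $G$. Each edge of this walk has both ends within distance $r$ of $u$, or both within distance $r$ of $v$. By (a), $z$ and $z'$ agree above $\max\{\delta(u),\delta(v)\}$. One of the two blocks therefore contains the other, which proves (i).

For (ii), fix a string $z^0$. Let the *level* of $(v,z)$ be the largest coordinate in which $z$ differs from $z^0$, or $0$ if there is none. The interval of $(v,z)$ contains $z^0$ exactly when its level is at most $\delta(v)$. Suppose some vertices with this property form a cycle $C$, and let $p\ge1$ be the greatest level on $C$. All edges of $C$ have index at most $p$. Those of index $p$ are precisely the edges joining level $p$ to a lower level.

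If all of $C$ has level $p$, let $C'=C$. Otherwise let $C'$ be a maximal run of vertices of level $p$ along $C$, together with the two edges of index $p$ at its ends. The projection of $C'$ is a walk without immediate reversals that either is closed or uses $e_p$ twice.

Every vertex of this walk has $\delta\ge p$. This holds by assumption for the vertices of level $p$, and by (a) for the ends of $e_p$. So the walk lies in the forest of (b), which is impossible. ∎

Take the complete bipartite graph with parts of sizes $K,D\ge2$. Give each vertex of the first part the interval $\{1,\dots,D\}$, and give those of the second part the intervals $\{1\},\dots,\{D\}$. This is a 1-scheme of size $KD$. Applying Lemma 3 $k$ times yields a $2^k$-scheme $G_k(K,D)$. It is bipartite, with degree $D$ on one side and degree $K$ on the other.

Put $\operatorname{tow}_0(x)=x$ and $\operatorname{tow}_{k+1}(x)=2^{\operatorname{tow}_k(x)}$. One application of the lemma replaces $\sigma$ by at most $\sigma2^\sigma$, and $4\sigma2^\sigma\le2^{4\sigma}$. Hence the size $\sigma_k$ of $G_k(K,D)$ satisfies

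$$4\sigma_k\le\operatorname{tow}_k(4KD).\tag{7}$$

Note also that $m=\operatorname{tow}_k(L_k(m))$ whenever $L_k(m)>2$.

**Lemma 4.** *Let $G$ be an $(r+1)$-scheme of maximum degree $\Delta$, and let $B\ge2$ be an integer. For every heuristic of depth $r$ there is a unit cost problem with $|E|\,2^{B^T}$ rows, and an order, for which*

$$\frac{\mathbb E Z_{\rm heu}}{Z_{\rm opt}}\ge\frac{|E|}{(1+\Delta/B)\,|V|}.$$

**Proof.** Write $I_v=[\alpha_v,\gamma_v]$. Let $\Omega=\{1,\dots,B\}^T$, and choose $\omega\in\Omega$ uniformly. There is a column $(v,\xi)$ for every vertex $v$ and every $\xi\in\Omega$ that agrees with $\omega$ in its first $\alpha_v$ coordinates.

Orient the edges arbitrarily. For each edge $uv$ and each $S\subseteq\Omega$ there is a row. It is covered by the columns $(u,\xi)$ with $\xi\in S$ and the columns $(v,\xi)$ with $\xi\notin S$. The columns $(v,\omega)$ form a cover, so $Z_{\rm opt}\le|V|$.

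Present the rows in rounds $1,\dots,T$, in a fixed order within each round. The rows of $uv$ belong to round $\min\{\gamma_u,\gamma_v\}$.

Suppose this round is $t=\gamma_v$. Adjacent rows belong to edges with a common end. So any row that can be disclosed along with a row of $uv$ belongs to an edge whose ends are within distance $r+1$ of $v$. By (i), those ends have $\alpha\le t$. Consequently, everything disclosed by the end of round $t$ is determined by $\omega_1,\dots,\omega_t$.

Let $\Lambda_v$ be the set of $\xi$ for which $(v,\xi)$ has been selected by the end of round $\gamma_v$. For every edge $uv$,

$$\Lambda_u\cap\Lambda_v\ne\emptyset,\tag{8}$$

since otherwise the row with $S=\Omega\setminus\Lambda_u$ would not be covered in time.

Let $t(\xi)$ be the length of the longest common prefix of $\xi$ and $\omega$. Call a pair $(v,\xi)$ with $\xi\in\Lambda_v$ *lucky* if $t(\xi)>\gamma_v$. This requires $\gamma_v<T$, and then $\Lambda_v$ is independent of $\omega_{\gamma_v+1}$. The expected number of lucky pairs is therefore at most $\mathbb EZ_{\rm heu}/B$.

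Every other pair with $\xi\in\Lambda_v$ has $t(\xi)\in I_v$. For a fixed $\xi$, the vertices of these pairs induce a forest by (ii), so the number of edges they span is at most their number. Hence at most $Z_{\rm heu}$ edges satisfy (8) through two pairs that are not lucky. Each lucky pair accounts for at most $\Delta$ further edges. Thus $|E|\le(1+\Delta/B)\,\mathbb EZ_{\rm heu}$, and some $\omega$ gives the required problem. ∎

**Theorem 2.** *The following bounds hold even for unit costs.*

(1) *If $r<2^k$, then $Q(r,m)\ge\frac1{16}\sqrt{L_{k+3}(m)}$.*

(2) *For every integer $\ell\ge1$ and all $m$ large in terms of $\ell$, if $r<\ell\,2^{\log^* m-8}$, then $Q(r,m)>1+1/(4\ell)$.*

**Proof.** We use the estimate

$$\sigma^2\,2^{\sigma^\sigma}\le 2^{2^{\sigma^2+1}}\le\operatorname{tow}_3(4\sigma),\qquad \sigma\ge2.\tag{9}$$

For the first part, let $D=\lfloor\frac12\sqrt{L_{k+3}(m)}\rfloor$. The claim is trivial if $D<2$. Otherwise apply Lemma 4 to $G_k(D,D)$ with $B=D$. By (7) and (9), there are at most $\operatorname{tow}_{k+3}(4D^2)\le m$ rows. Since $|E|/|V|=D/2$, the ratio is at least $D/4\ge\frac1{16}\sqrt{L_{k+3}(m)}$.

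For the second part, let $k=\log^*m-7$. We may assume $k\ge2$ and $\sigma_k\ge16\ell$, where $\sigma_k$ is the size of $G_k(4,4)$. From $L_{k+6}(m)>2$ we get

$$L_{k+3}(m)>2^{16}.\tag{10}$$

Replace each edge $uv$ of $G_k(4,4)$ by a path of $\ell$ edges, and give its interior vertices the interval $I_u\cap I_v$. Property (ii) is preserved.

Two vertices at distance at most $\ell(2^k-2)$ lie on paths whose ends have pairwise distance at most $2^k$ in the original graph. The intervals of these ends meet pairwise, and so have a common point. The new graph is therefore an $\ell2^{k-1}$-scheme. It has maximum degree 4, and its ratio of edges to vertices is $2\ell/(2\ell-1)$.

Apply Lemma 4 with $B=16\ell$. By (7), (9) and (10), there are at most $\operatorname{tow}_{k+3}(64)\le m$ rows. The ratio is at least

$$\frac{2\ell}{2\ell-1}\cdot\frac{4\ell}{4\ell+1}>1+\frac1{4\ell}.\qquad∎$$

Theorem 1 with $\ell=1$ and the first part of Theorem 2 give the bounds (2) of the introduction. The following corollary gives (3).

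**Corollary.** *Let $0<\varepsilon\le1$, and let $m$ be large in terms of $\varepsilon$. The least $r$ with $Q(r,m)\le1+\varepsilon$ satisfies*

$$2^{-11}\,\frac{2^{\log^*m}}{\varepsilon}\ \le\ r\ \le\ 527\,\frac{2^{\log^*m}}{\varepsilon}.$$

**Proof.** For the upper bound, take $k=\log^*m$ and $\ell=\lceil30/\varepsilon\rceil$ in Theorem 1. The ratio is at most $e^{15/\ell}\le1+\varepsilon$.

If $\varepsilon\le1/4$, the lower bound follows from the second part of Theorem 2 with $\ell=\lfloor1/(4\varepsilon)\rfloor$. If $\varepsilon>1/4$, the first part and (10) show that $Q(r,m)\ge16$ for $r<2^{\log^*m-7}$. ∎

The problems of Lemma 4 have very large column sums. The next theorem bounds the column sums and allows a comparison with $H(d)$.

**Theorem 3.** *There is a constant $d_0$ with the following property. Suppose $d\ge d_0$ and*

$$1\le r\le2^{\log^*m-\log^*d-6}.$$

*For every heuristic of depth $r$ there is a unit cost problem with at most $m$ rows and column sums at most $d$, and an order, for which*

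$$\mathbb EZ_{\rm heu}/Z_{\rm opt}\ge H(d)-19\ln\ln d.$$

**Proof.** Let $K$ be the largest integer with $K^{18}e^K\le d$. For large $d$ we have $K-2\ge H(d)-19\ln\ln d$. Put

$$b=K^2,\qquad q=K^7,\qquad D=K^{14},\qquad R=\lfloor K^4e^K\rfloor .$$

There is a list $\Pi$ of $R$ maps $\mathbb Z_q\to\{1,\dots,K\}$ with the following property.

(P) For any distinct $\lambda_1,\dots,\lambda_{b'}\in\mathbb Z_q$ with $b'\le b$, and any $j_1,\dots,j_{b'}\in\{1,\dots,K\}$, some $\pi\in\Pi$ has $\pi(\lambda_p)\ne j_p$ for all $p$.

Indeed, it suffices to consider $b'=b$. Since $(1-1/K)^b\ge e^{-K-2}$, independent uniform maps fail with probability at most $(qK)^b\exp(-Re^{-K-2})$. This is less than 1 for large $K$.

*The problem.* Let $k=\log^*m-\log^*d-3$. Then $2r+3\le2^k$ and $L_{k+2}(m)>d$. Let $G=G_k(K,D)$, with $h$, $\delta$ and $\widehat G$ as above. Call the vertices of degree $D$ in $\widehat G$ *variables* and those of degree $K$ *tests*. If there are $\nu$ variables, there are $\nu D/K$ tests. Number the neighbours of each test from 1 to $K$.

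Choose $g:\{0,1\}^h\to\mathbb Z_q$ uniformly, and write $g(x)=g(z)$ for a vertex $x=(v,z)$. There is a column $(x,\xi)$ for each variable $x$ and each $\xi\in\mathbb Z_q$. There is a row $(y,\pi)$ for each test $y$ and each $\pi\in\Pi$. This row is covered by the columns $(x,\xi)$ such that, for some $j$, $x$ is the $j$th neighbour of $y$ and

$$\pi\big(\xi-g(x)+g(y)\big)=j.$$

The columns $(x,g(x))$ form a cover, so $Z_{\rm opt}\le\nu$. Column sums are at most $DR\le d$. By (7), the number of rows is at most $d\cdot\operatorname{tow}_{k+1}(d)\le\operatorname{tow}_{k+2}(d)\le m$.

Present the rows of a test $(w,z)$ in round $\min\{\delta(v)\mid\operatorname{dist}_G(v,w)\le2\}$, in a fixed order within each round. It suffices to prove $\mathbb E_gZ_{\rm heu}\ge(K-2)\nu$ for every deterministic heuristic.

*What is disclosed.* The data disclosed with a row of $y$ depend only on the differences of $g$ along edges with both ends within distance $2r+1$ of $y$. Since $2r+3\le2^k$, fact (a) shows that the indices of these edges do not exceed the number of the round. Hence adding a constant to $g$ on a $t$-block changes nothing that is disclosed by the end of round $t$.

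For a variable $x=(v,z)$, let $t_x$ be the minimum of $\delta$ over $v$ and its neighbours in $G$. All rows of the tests adjacent to $x$ are presented by round $t_x$. Let $J_x$ be the $t_x$-block containing $z$, and define

$$\Lambda_x=\{\xi-g(x)\mid (x,\xi)\text{ is selected by the end of round }t_x\}.$$

Adding $\gamma$ to $g$ on $J_x$ translates $\Lambda_x$ by $-\gamma$. Adding a constant on any other $t_x$-block leaves $\Lambda_x$ unchanged. The same is true of $\Lambda'_x$, defined as $\Lambda_x$ if $|\Lambda_x|\le b$ and as $\emptyset$ otherwise.

Call a test *matched* if two of its neighbours have intersecting sets $\Lambda'$. By (P), the neighbours of an unmatched test $y$ satisfy

$$\sum_{x\sim y}|\Lambda_x|>b.\tag{11}$$

*Few tests are matched.* Let $\zeta$ be a primitive $q$th root of unity. For $\chi\in\mathbb Z_q$, put $f_x^\chi(g)=\sum_{\lambda\in\Lambda_x'}\zeta^{\chi\lambda}$. Then $|f_x^\chi|\le b$ and

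$$|\Lambda'_x\cap\Lambda'_{x'}|=\frac1q\sum_{\chi}f_x^\chi\,\overline{f_{x'}^\chi}.\tag{12}$$

Fix $\chi\ne0$ and expand $f_x^\chi(g)=\sum_s\hat f_x(s)\zeta^{s\cdot g}$, where $s$ ranges over the maps $\{0,1\}^h\to\mathbb Z_q$. By the translation rules above, $\hat f_x(s)\neq0$ implies that $s$ sums to $-\chi$ on $J_x$ and to $0$ on every other $t_x$-block.

Fix $s$, and let $U$ be the set of variables with $\hat f_x(s)\ne0$. Suppose $x,x'\in U$ and $t_x\le t_{x'}$. On the $t_{x'}$-block containing $J_x$, the map $s$ sums to $-\chi\neq0$, so that block is $J_{x'}$. The blocks $J_x$ with $x\in U$ are thus nested and contain a common string $z^0$.

By the definition of $t_x$ and fact (a), $J_x$ is contained in the interval of $x$ and in the interval of each neighbour of $x$. Lemma 3 now shows that $U$ and its neighbours induce a forest.

Root each tree of this forest. Consider the unordered pairs of variables in $U$ with a common test $y$. In each pair one member, say $x'$, is a child of $y$, and we use

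$$|\hat f_x(s)\hat f_{x'}(s)|\le\tfrac12\big(D^{-1/2}|\hat f_x(s)|^2+D^{1/2}|\hat f_{x'}(s)|^2\big).$$

A variable occurs in at most $DK$ pairs, and it plays the role of $x'$ in at most $K$ of them. So the sum over all pairs is at most $K\sqrt D\sum_x|\hat f_x(s)|^2$. Summing over $s$ and using Parseval's identity gives

$$\sum_y\ \sum_{\{x,x'\}\sim y}\Big|\mathbb E_g\,f_x^\chi\,\overline{f_{x'}^\chi}\Big|\le K\sqrt D\,b^2\nu .$$

The term $\chi=0$ in (12) is at most $b^2/q$. Dividing by the number $\nu D/K$ of tests, we find that the expected fraction of matched tests is at most

$$\frac{K^2b^2}{q}+\frac{K^2b^2}{\sqrt D}=\frac2K.$$

Finally, each variable is adjacent to $D$ tests, so (11) gives

$$D\,\mathbb E_gZ_{\rm heu}\ge\Big(1-\frac2K\Big)\frac{\nu D}{K}\,b=(K-2)\nu D.\qquad∎$$

Theorems 2 and 3 remain true if the order must be the one given by Ho's rule II.1, which takes a row with fewest columns first. To see this, add unit cost singleton columns until the $t$th row has exactly $C+t$ columns, where $C$ is a large fixed number. The number added depends only on the position of the row and its own data. A selected singleton can be replaced by an original column covering the same row, so the heuristic gains nothing.

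## 4. Extensions of Algorithm III

In the online-LOCAL model for graphs [1, 2], the vertices $v_1,v_2,\dots$ are presented one at a time, each with the subgraph induced by a ball of given radius around it. Each vertex must be accepted or rejected when it is presented. The selector applies in this setting, to packing as well as to covering.

**Theorem 4.** *Let $0<\varepsilon\le1$. Consider graphs with at most $n$ vertices and positive vertex weights, presented in an order fixed in advance. With unrestricted computation, radius $O(2^{\log^*n}/\varepsilon)$ suffices to find*

(1) *a dominating set, or a vertex cover, of expected weight at most $1+\varepsilon$ times the minimum;*

(2) *an independent set of expected weight at least $1-\varepsilon$ times the maximum.*

**Proof.** For the first part, write the problem in the form (1), with the vertices as columns and at most $n^2$ rows. When a vertex is presented, give Algorithm III all rows of its column that it has not yet received. After that, the status of this column cannot change. Radius $2r+2$ supplies everything required at depth $r$, and $\log^*(n^2)=\log^*n+O(1)$.

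For the second part, use (5) to choose a selector for chains of length $r=O(2^{\log^*n}/\varepsilon)$, with $\mathbb E|\varphi(F)|\le1+\varepsilon$ on close families with entries at most $n$. Use radius $2r+2$, and define

$$a_p(v)=\min\{t\mid\operatorname{dist}(v,v_t)\le2(r-p)+1\},\qquad \tau(v)=\varphi(a(v)).$$

When $v$ is presented, $\tau$ is known at $v$ and at all its neighbours. Let $X_t$ be a maximum weight independent set among the vertices with $a_0\le t$. Let $S_t$ be the set of vertices $v$ such that $\tau=t$ throughout the ball of radius 1 around $v$. Define $S'_t$ in the same way with radius 2.

Accept $v$ if $v\in X_t\cap S_t$ for $t=\tau(v)$. Adjacent accepted vertices would belong to the same $X_t$, so the result is independent.

Let $X^*$ be a maximum weight independent set of the whole graph. All neighbours of $S_t'$ lie in $S_t$. Hence $(X_t\setminus S_t)\cup(X^*\cap S'_t)$ is independent, and its vertices have $a_0\le t$. So $X_t\cap S_t$ weighs at least as much as $X^*\cap S_t'$.

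The chains of a ball of radius 2 form a close family. Each vertex therefore belongs to some $S'_t$ with probability at least $1-\varepsilon$. Summing over $t$ completes the proof. ∎

## 5. Conclusion

The look-ahead needed to overcome an unfavourable row order grows without bound, but only as $2^{\log^*m}$. Well below this scale, and for large fixed $d$, no use of the available information improves substantially on $H(d)$. A constant factor above it, the expected ratio is within $1+\varepsilon$ of the optimum. The same operation governs both sides: doubling the depth lets the selector take one more logarithm, while one more exponential in the size doubles the depth that a scheme can defeat.

Our upper bounds save information rather than time, since the stored covers involve all rows seen so far. We leave open whether a deterministic heuristic can attain $1+\varepsilon$ at the depth (3), and what depth is needed when a heuristic may consult only memory stored near the current row.

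## References

[1] A. Akbari, N. Eslami, H. Lievonen, D. Melnyk, J. Särkijärvi and J. Suomela, "Locality in online, dynamic, sequential, and distributed graph algorithms", *Proceedings of ICALP* (2023).

[2] A. Akbari et al., "Online locality meets distributed quantum computing", *Proceedings of STOC* (2025).

[3] N. Alon, B. Awerbuch, Y. Azar, N. Buchbinder and J. Naor, "The online set cover problem", *SIAM Journal on Computing* 39 (2009) 361–370.

[4] G. Arzhantseva, E. Guentner and J. Špakula, "Coarse non-amenability and coarse embeddings", *Geometric and Functional Analysis* 22 (2012) 22–36.

[5] Á. Backhausz, B. Szegedy and B. Virág, "Ramanujan graphings and correlation decay in local algorithms", *Random Structures and Algorithms* 47 (2015) 424–435.

[6] Y.-J. Chang and Z. Li, "The complexity of distributed approximation of packing and covering integer linear programs", *Proceedings of PODC* (2023), arXiv:2305.01324.

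[7] V. Chvátal, "A greedy heuristic for the set-covering problem", *Mathematics of Operations Research* 4 (1979) 233–235.

[8] R. Cole and U. Vishkin, "Deterministic coin tossing with applications to optimal parallel list ranking", *Information and Control* 70 (1986) 32–53.

[9] U. Feige, "A threshold of ln n for approximating set cover", *Journal of the ACM* 45 (1998) 634–652.

[10] M. Ghaffari, F. Kuhn and Y. Maus, "On the complexity of local distributed graph problems", *Proceedings of STOC* (2017).

[11] A.C. Ho, "Worst case analysis of a class of set covering heuristics", *Mathematical Programming* 23 (1982) 170–180.

[12] N.J. Kalton, "Coarse and uniform embeddings into reflexive spaces", *Quarterly Journal of Mathematics* 58 (2007) 393–414.

[13] F. Kuhn, T. Moscibroda and R. Wattenhofer, "Local computation: Lower and upper bounds", *Journal of the ACM* 63 (2016), Article 17.

[14] R. Levin, "An $\tilde\Omega(\log n\log m)$ information-theoretic lower bound for randomized online set cover", arXiv:2609.20610 (2026).

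[15] C. Lund and M. Yannakakis, "On the hardness of approximating minimization problems", *Journal of the ACM* 41 (1994) 960–981.

[16] L. Trevisan, "Non-approximability results for optimization problems on bounded degree instances", *Proceedings of STOC* (2001).
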